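\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title[Smoothed complexity of simplex QP-based methods]{Smoothed complexity of simplex methods for minimizing quadratic and conic quadratic objectives over polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study simplex methods for minimizing a convex quadratic or a conic quadratic function over a polyhedron. These methods are fast in practice and exponential in the worst case. Smoothed analysis accounts for this discrepancy when the objective is linear, by arguments about planar polygons that are not available for a quadratic objective.

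We prove that both problems have simplex methods of polynomial smoothed complexity. Let $m$ inequalities in $n$ variables be perturbed by Gaussian noise of standard deviation $\sigma$, and let the objective be arbitrary and unperturbed. Then the entire solution path of a parametric convex quadratic program has $O(n^{9/2}\sigma^{-1}\log^3(mn/\sigma))$ pivots in expectation, whatever the conditioning of the quadratic form. The same number of pivots minimizes a conic quadratic objective exactly, and a randomized one-phase method solves a quadratic program with $O(n^{7/2}\sigma^{-1/2}\log^{9/4}(mn/\sigma))$ expected pivots. For an unperturbed constraint matrix with noisy costs and right-hand sides, we bound the pivots of a warm start in terms of the square root of the change in the objective.
\end{abstract}

\maketitle

\section{Introduction}

Let $X=\{x\in\R^n: Ax\le b\}$ be a polyhedron with $m$ inequalities, and consider the problems
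\[
(\text{QP})\ \ \min_{x\in X}\ \tfrac12x'Qx+p'x
\qquad\text{and}\qquad
(\text{CO})\ \ \min_{x\in X}\ c'x+\Omega\sqrt{x'Qx},
\]
where $Q$ is positive semidefinite, $p,c\in\R^n$ and $\Omega>0$. Problem CO is the basic model of mean-risk optimization and of linear optimization with costs in an ellipsoid.

Simplex methods for QP go back to Markowitz \cite{Markowitz}, Wolfe \cite{Wolfe} and Lemke \cite{Lemke}, and their parametric form is widely used in control \cite{FBD}. They end with an exact solution and can be restarted from an earlier basis. Atamt\"urk and G\'omez \cite{AG} bring these methods to CO. Using the perspective of the quadratic term, they reduce CO to a one-parameter family of QPs, each started from the basis of its predecessor. In their experiments this outperforms barrier methods, both on convex instances and inside branch-and-bound, and the number of pivots hardly depends on the accuracy requested.

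Worst-case analysis does not explain such performance. Complementary pivoting can take exponentially many steps \cite{Murty}, the solution path of a parametric QP can have exponentially many pieces \cite{GJM,MY}, and Wolfe's minimum-norm-point method is exponential as well \cite{DHR}; see also \cite{DM}.

For linear programming (LP), the standard explanation is the theorem of Spielman and Teng \cite{ST}: after Gaussian noise of standard deviation $\sigma$ is added to $A$ and $b$, the shadow vertex method takes polynomially many pivots in expectation. Vershynin \cite{Vershynin} made the dependence on $m$ polylogarithmic. Later bounds have order $\sigma^{-2}$ (Dadush and Huiberts \cite{DH}), $\sigma^{-3/2}$ (Huiberts, Lee and Zhang \cite{HLZ}) and, with a random auxiliary objective, $O(n^{11/4}\sigma^{-1/2}\log^{7/4}m)$ (Bach and Huiberts \cite{BH}). Models that leave $A$ unperturbed are studied in \cite{KS,BBHK}.

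We are not aware of a corresponding theorem for QP. The closest result, by Li and Singer \cite{LS}, bounds the Lasso path when the design matrix is perturbed, so that the noise acts on the quadratic form itself. Arnstr\"om and Axehill \cite{AA} compute iteration counts for a given family of QPs, but give no general bound. There are two obstacles to extending the LP proofs. First, those proofs count the edges of a planar projection of $X$, or of a planar section of its polar. A QP path runs through faces of all dimensions, and its gradient does not stay in a plane. Second, $Q$ may be arbitrarily ill-conditioned, so the path has no single scale.

In this paper we prove the theorem for QP and CO in the model of Spielman and Teng. With $L=\log(mn/\sigma)$, the following bounds on the expected number of pivots hold for every objective.
\begin{itemize}
\item The entire path of a parametric QP has $O(n^{9/2}L^3/\sigma)$ pivots (Theorem~\ref{thm:path}).
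\item A one-phase simplex method solves QP with $O(n^{7/2}L^{9/4}/\sqrt{\sigma})$ pivots (Theorem~\ref{thm:QP}). The exponent of $\sigma$ is the one obtained for LP in \cite{BH}.
\item CO is solved exactly with $O(n^{9/2}L^3/\sigma)$ pivots (Theorem~\ref{thm:CO}). With parametric pivoting, this also bounds all iterations of the coordinate descent method of \cite{AG} together.
\end{itemize}
For $Q=0$, the first bound lowers the exponent of $1/\sigma$ for shadows on a fixed plane from the $3/2$ of \cite{HLZ} to $1$, up to logarithms and with a larger power of $n$. We also bound the cost of warm starts when $A$ is not perturbed (Theorem~\ref{thm:warm}).

The proofs start from an identity. At each pivot one slack and one multiplier vanish, and the product of their speeds equals the jump in the curvature of the optimal value. On a suitable clock, therefore, one of the two is slow and stays near zero for a while, which the noise makes unlikely. Lower bounds on slacks and multipliers are also at the heart of \cite{HLZ,BH}, and our resampling arguments are adapted from \cite{ST,DH,HLZ,BH}. The new ingredients are the clocks, which replace planar geometry, and an algebraic argument that confines the pivots to few scales, independently of $Q$.

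Section~\ref{sec:formulation} describes the model and the parametric path. Section~\ref{sec:counting} bounds the number of pivots on the path. Section~\ref{sec:algorithms} gives the algorithms and treats warm starts and singular matrices.

\section{Formulation}
\label{sec:formulation}

Until Section~\ref{sec:special} the matrix $Q$ is positive definite. We write $\|\cdot\|$ for the Euclidean norm and $\|y\|_Q^2=y'Qy$. The letter $C$ denotes positive absolute constants that may differ between occurrences.

Let $m,n\ge2$. The rows $r_i=(a_i,b_i)\in\R^{n+1}$ are independent Gaussian vectors with covariance $\sigma^2\Id$ and arbitrary means $\bar r_i=(\bar a_i,\bar b_i)$ of norm at most one. The data $Q,p,c,\Omega$ are fixed before the rows are drawn. Put
\[
\ell=\log(mn),\qquad L=\log(mn/\sigma),\qquad K=m^{n+1}.
\]
We assume $\sigma\le(n\ell)^{-1/2}$. A larger $\sigma$ is reduced to this value by shrinking all rows by a common factor, which does not change $X$.

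Our main object is the parametric problem
\begin{equation}\label{eq:PQP}
\min_{x\in X}\ \tfrac12x'Qx+(p+\lambda c)'x,\qquad\lambda\in\R.
\end{equation}
A \emph{basis} is a possibly empty set $I$ of indices whose vectors $a_i$ are linearly independent. The system
\begin{equation}\label{eq:KKT}
Qx+p+\lambda c+A_I'\mu=0,\qquad A_Ix=b_I
\end{equation}
has a unique solution $x_I(\lambda),\mu^I(\lambda)$. This solution and the slacks $s^I_j(\lambda)=b_j-a_j'x_I(\lambda)$, $j\notin I$, are affine in $\lambda$. A dot denotes the derivative in $\lambda$.

We call $I$ \emph{optimal} at $\lambda$ if all these multipliers and slacks are positive, which happens on an open interval. A pair $(I,j)$ is a \emph{pivot} if, for some $\lambda$, the slack $s_j^I$ is zero and all the other multipliers and slacks are positive. For a pair $(I,j)$ we always write $J=I\cup\{j\}$. When speaking of a pivot, we evaluate all quantities at its value of $\lambda$.

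\begin{proposition}[\textit{Pivot identity}]\label{prop:path}
The following holds with probability one. There are at most $K$ pivots. If $X\ne\emptyset$, they cut the line into intervals, each with one optimal basis. At a pivot $(I,j)$, the basis $I$ is optimal on one side and $J$ on the other. Moreover, $\gamma_I:=\|\dot x_I\|_Q^2=-c'\dot x_I$ for every basis, and every pivot satisfies
\begin{equation}\label{eq:identity}
0<|\dot s^I_j|\,|\dot\mu^J_j|=\|\dot x_I-\dot x_J\|_Q^2=\gamma_I-\gamma_J .
\end{equation}
\end{proposition}

\begin{proof}
We only use that $b$ has a density given the other data. Almost surely, $A_Sx=b_S$ is unsolvable whenever the rows of $A_S$ are dependent. Thus the constraints tight at any point form a basis, and multipliers are unique. Since $x_I$ depends on $b$ only through $b_I$, almost surely no $s^I_j$ vanishes identically. Nor do $s^I_j$ and $s^I_l$ have a common root for $j\ne l$, as that confines $(b_j,b_l)$ to a line. Hence, for each $\lambda$, the support of the optimal multiplier vector is either optimal or belongs to exactly one pivot at $\lambda$. There are at most $K$ pairs $(I,j)$ with $|I|<n$, and each is a pivot for at most one $\lambda$.

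Let the columns of $Z$ be a basis of the kernel of $A_I$, and let $H=Z(Z'QZ)^{-1}Z'$, with $H=0$ if $|I|=n$. Then $HQH=H$ and $\dot x_I=-Hc$, which gives the formula for $\gamma_I$. At a pivot, $J$ is a basis, so $a_j'Ha_j>0$. Comparing \eqref{eq:KKT} for $I$ and $J$ gives, for all $\lambda$,
\[
x_J=x_I-\mu_j^J\,Ha_j,\qquad s_j^I=-\mu_j^J\,a_j'Ha_j .
\]
So $s_j^I$ and $\mu_j^J$ vanish together and otherwise have opposite signs, which proves the claim about the two sides. Differentiating, we find $\|\dot x_I-\dot x_J\|_Q^2=(\dot\mu_j^J)^2a_j'Ha_j=-\dot s_j^I\dot\mu_j^J$. Since $\dot s_j^I=a_j'Hc$, also $\gamma_I-\gamma_J=c'(\dot x_J-\dot x_I)=-\dot s_j^I\dot\mu_j^J$.
\end{proof}

The solution $x(\lambda)$ of \eqref{eq:PQP} is thus continuous and piecewise affine. The \emph{parametric simplex method} follows it: a ratio test finds the next multiplier or slack to vanish, and that index leaves or enters the basis. Each pivot takes $O(mn+n^3)$ arithmetic operations, even without updating factorizations.

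\section{Counting pivots}
\label{sec:counting}

In this section we first count the pivots at which the slack or the multiplier moves slowly. We then show that, on any one scale, all pivots are of this kind, and finally that few scales occur.

\subsection{Slow pivots}

Speeds are measured against a clock. A \emph{clock} is a deterministic, nonnegative, lower semicontinuous function $v(\lambda,x,\dot x)$. Write $v_I(\lambda)=v(\lambda,x_I(\lambda),\dot x_I)$, and let
\[
\M(v)=\E\sum_I\int v_I(\lambda)\,\one[I\text{ is optimal at }\lambda]\,d\lambda
\]
be its expected integral along the path. Put $R(x)=\sqrt{1+\|x\|^2}$.

Let $\mathcal E$ be the event that, for all pairs $(I,j)$ with $|I|<n$,
\begin{equation}\label{eq:good}
\|r_j-\bar r_j\|^2\le C\sigma^2n\ell,\qquad
\sum_{i\in I}\frac{\big((r_i-\bar r_i)'r_j\big)^2}{\|r_j\|^2}\le C\sigma^2n\ell .
\end{equation}
Each left-hand side is $\sigma^2$ times a chi-square variable with at most $n+1$ degrees of freedom. For a suitable $C$, a union bound shows that $\mathcal E$ fails with probability at most $1/K$. Its failure therefore contributes at most one pivot in expectation. On $\mathcal E$, all rows have norm at most $C$.

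We need three estimates for a standard normal variable $\xi$ with density $\varphi$. Let
\[
\psi(z)=-\log\Pr(z+\xi>0),\qquad h_\epsilon(z)=\epsilon^{-1}\Pr(z+\xi<\epsilon\mid z+\xi>0).
\]
For all $z\in\R$ and $0<\epsilon\le\ell^{-1/2}$,
\begin{equation}\label{eq:gauss}
\psi(z)\le C(1+z^2),\qquad h_\epsilon(z)\le2+|z|,\qquad h_\epsilon(z)\le C\big(\sqrt\ell\,\psi(z)+1/m\big).
\end{equation}
The first two follow from the Mills ratio bound $\varphi(s)\le(1+|s|)\Pr(\xi>s)$. For $z\le0$, the third follows from the second and $\psi(z)\ge\log2+z^2/2$. For $0\le z\le3\sqrt\ell$ we have $h_\epsilon(z)\le2e^3\varphi(z)\le2e^3(1+z)\psi(z)$. For $z\ge3\sqrt\ell$ we have $h_\epsilon(z)\le2\varphi(2\sqrt\ell)\le1/m$.

\begin{proposition}[\textit{Slow slacks}]\label{prop:slack}
For every clock $v$, the expected number of pivots with $|\dot s_j^I|\le v_I\,R(x)$ is at most $2+Cn\ell^{3/2}\sigma^{-1}\M(v)$.
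\end{proposition}

\begin{proof}
For a fixed point $x$, the variables $(b_l-a_l'x)/(\sigma R(x))$ are independent and normal, with variance one and means
\[
z_l(x)=\frac{\bar b_l-\bar a_l'x}{\sigma R(x)} .
\]
Put $\Psi_I(x)=\sum_{l\notin I}\psi(z_l(x))$. The point $x$ at which $(I,j)$ can be a pivot is determined by the rows in $J$. Given these rows, it satisfies the other inequalities with probability $\exp(-\Psi_J(x))$. Hence at most one pivot in expectation has $\Psi_J(x)>\log K$. On $\mathcal E$, the equation $a_j'x=b_j$ gives $|z_j(x)|\le C\sqrt{n\ell}$, and so $\psi(z_j(x))\le Cn\ell$. Apart from at most two in expectation, all pivots therefore satisfy $\Psi_I(x)<C_1n\ell$, for an absolute constant $C_1$.

Define
\[
N_\epsilon=\frac1\epsilon\sum_I\sum_{j\notin I}\int v_I\,
\one\big[I\text{ optimal},\ \Psi_I(x_I)<C_1n\ell,\ s_j^I<\epsilon\sigma R(x_I)\big]\,d\lambda .
\]
Take a pivot with $\Psi_I(x)<C_1n\ell$ and $|\dot s_j^I|\le v_IR(x)$. As $\epsilon\to0$, the indicator in its term equals one on an adjacent interval of length $(1-o(1))\epsilon\sigma R(x)/|\dot s_j^I|$. By lower semicontinuity, the lower limit of this term is at least $v_I\sigma R(x)/|\dot s_j^I|\ge\sigma$.

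Next fix $I$ and $\lambda$, and condition on the rows in $I$. This determines $x_I$, $\mu^I$ and $v_I$, and leaves the slacks independent. Given also that $I$ is optimal, the expected number of $j\notin I$ with $s_j^I<\epsilon\sigma R(x_I)$ is
\[
\epsilon\sum_{j\notin I}h_\epsilon(z_j(x_I))\le C\epsilon\big(\sqrt\ell\,\Psi_I(x_I)+1\big),
\]
by \eqref{eq:gauss}. Thus $\E N_\epsilon\le Cn\ell^{3/2}\M(v)$, and Fatou's lemma completes the proof.
\end{proof}

\begin{proposition}[\textit{Slow multipliers}]\label{prop:mult}
For every clock $w$, the expected number of pivots with $|\dot\mu_j^J|\le w_J\,\|\mu\|_1$ is at most $1+Cn^2\ell^{1/2}\sigma^{-1}\M(w)$.
\end{proposition}

\begin{proof}
Such a pivot has $\mu\ne0$, so $I\ne\emptyset$. Fix $J$ with $2\le|J|\le n$ and $j\in J$, let $I=J\setminus\{j\}$, and abbreviate $\mu=\mu^J(\lambda)$. For $i\in I$ write $r_i=r_i^\perp+\omega_ir_j$, with $r_i^\perp=(a_i^\perp,b_i^\perp)$ orthogonal to $r_j$. Condition on all data except $\omega$. The $\omega_i$ are then independent and normal with standard deviation $\sigma/\|r_j\|$.

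The affine space $\{x:A_Jx=b_J\}$ does not depend on $\omega$. Hence neither do the function $x_J$, the slacks, or $w_J$. By \eqref{eq:KKT},
\[
-(Qx_J+p+\lambda c)=\sum_{i\in I}\mu_ia_i^\perp+(\mu_j+\mu_I'\omega)\,a_j .
\]
The vectors $a_i^\perp$ and $a_j$ are linearly independent, so $\mu_I$ and $\mu_j+\mu_I'\omega$ do not depend on $\omega$ either. Wherever $\mu_I\neq0$, we can therefore write
\[
\mu_j=\nu\,(z+\xi),\qquad \nu=\sigma\|\mu_I\|/\|r_j\|,\qquad \xi=-\mu_I'(\omega-\bar\omega)/\nu,
\]
where $\bar\omega$ is the conditional mean of $\omega$. Here $\xi$ is standard normal for each $\lambda$, while $\nu$ and $z$ are continuous in $\lambda$ and do not depend on $\omega$. At a pivot $\mu_j=0$, so on $\mathcal E$ the second inequality in \eqref{eq:good} gives $|z|=|\xi|<C_2\sqrt{n\ell}$, for an absolute constant $C_2$.

Define
\[
N_\epsilon=\frac1\epsilon\sum_{|J|\ge2}\ \sum_{j\in J}\int w_J\,
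\one\big[J\text{ optimal},\ |z|<C_2\sqrt{n\ell},\ \mu_j<\epsilon\nu\big]\,d\lambda .
\]
On $\mathcal E$, the term of each pivot to be counted has lower limit at least
\[
w_J\nu/|\dot\mu_j^J|\ \ge\ \nu/\|\mu\|_1\ \ge\ \sigma/(C\sqrt n).
\]
Of the conditions for $J$ to be optimal, only $\mu_j>0$ involves $\omega$. The second estimate in \eqref{eq:gauss} and $|J|\le n$ thus give $\E N_\epsilon\le n(2+C_2\sqrt{n\ell})\M(w)$. Apply Fatou's lemma again.
\end{proof}

\begin{corollary}\label{cor:slow}
For any two clocks $v$ and $w$, the expected number of pivots with
\begin{equation}\label{eq:slow}
|\dot s^I_j|\,|\dot\mu^J_j|\le v_I\,w_J\,R(x)\,\|\mu\|_1
\end{equation}
is at most $3+Cn^{3/2}\ell\,\sigma^{-1}\sqrt{\M(v)\M(w)}$.
\end{corollary}

\begin{proof}
For every $\rho>0$, such a pivot is counted by Proposition~\ref{prop:slack} with the clock $\rho v$ or by Proposition~\ref{prop:mult} with the clock $w/\rho$. Add the two bounds and minimize over $\rho$.
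\end{proof}

\subsection{One scale}

Let $g=-(Qx+p+\lambda c)$, so that $g=A'\mu$ along the path. For $R_0,M_0>0$, call the open set
\[
U=\{(\lambda,x):\ R_0<R(x)<4R_0,\ \ M_0<\|g\|<4M_0\}
\]
a \emph{scale}. The path may enter and leave a scale many times. If $Q$ has large eigenvalues, then $\gamma_I$ can be huge on $U$. The next proof deals with this by subtracting a fixed velocity from $\dot x$, which does not change the jump in \eqref{eq:identity}.

\begin{proposition}[\textit{Pivots on one scale}]\label{prop:scale}
The expected number of pivots in any fixed scale is at most $Cn^{3/2}\ell/\sigma$.
\end{proposition}

\begin{proof}
If $c=0$ there are no pivots. Otherwise choose a decomposition $c=Qu+e$ that minimizes $\tau=\|u\|/R_0+\|e\|/M_0$. Then $\tau>0$. Define the clock
\[
v(\lambda,x,\dot x)=\one[(\lambda,x)\in U]\left(\tau+\frac{\|\dot x+u\|_Q^2}{\tau R_0M_0}\right).
\]

We claim that $\M(v)\le28$. Let the path be in $U$ at $\lambda_1<\lambda_2$, and let $\Delta$ denote increments between these values. Then $\|\Delta x\|\le8R_0$, $\|\Delta g\|\le8M_0$ and $(\Delta\lambda)c=-Q\Delta x-\Delta g$. The minimality of $\tau$ gives
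\[
\tau\,\Delta\lambda\le16 .
\]
On each piece of the path, $\dot g=A_I'\dot\mu$ and $A_I\dot x=0$, so $\dot x'\dot g=0$. Also $Q(\dot x+u)=-(\dot g+e)$. Hence
\[
\|\dot x+u\|_Q^2=-e'\dot x-u'\dot g-u'e .
\]
Integrate over all of $[\lambda_1,\lambda_2]$ and use $\|u\|\|e\|\le\tau^2R_0M_0/4$ to obtain
\[
\int_{\lambda_1}^{\lambda_2}\|\dot x+u\|_Q^2\,d\lambda
\le8R_0\|e\|+8M_0\|u\|+\frac{16}{\tau}\|u\|\|e\|\le12\,\tau R_0M_0 .
\]
The integral of $v$ over $[\lambda_1,\lambda_2]$ is thus at most $16+12$, which proves the claim.

At a pivot in $U$, identity \eqref{eq:identity} and the Cauchy--Schwarz inequality give
\[
|\dot s^I_j|\,|\dot\mu^J_j|\le\big(\|\dot x_I+u\|_Q+\|\dot x_J+u\|_Q\big)^2\le v_Iv_JR_0M_0 .
\]
Here $R_0<R(x)$, and $M_0<\|A'\mu\|\le C\|\mu\|_1$ on $\mathcal E$. So on $\mathcal E$ every pivot in $U$ satisfies \eqref{eq:slow} with $w=Cv$, and Corollary~\ref{cor:slow} applies.
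\end{proof}

\subsection{The number of scales}

The path can cross arbitrarily many scales. However, all pivots with the same $|I|$ are located by one rational function, evaluated at different rows, and the logarithm of such a function is concentrated. We use the inequality of Carbery and Wright \cite[Theorem 8]{CW} in the following form: if $f$ is a nonzero polynomial of degree at most four in a nondegenerate Gaussian vector, then $\Pr\big(|f|\le\epsilon(\E f^2)^{1/2}\big)\le C\epsilon^{1/4}$ for all $\epsilon>0$.

\begin{proposition}[\textit{Few scales}]\label{prop:windows}
Let $T(\lambda,x)$ be a fixed affine map into a Euclidean space. There are deterministic open intervals $W_0,\dots,W_{n-1}$ of length at most $CnL$ such that at most one pivot in expectation has $T\ne0$ and $\log\|T\|\notin W_{|I|}$.
\end{proposition}

\begin{proof}
Fix $k=|I|$. At a pivot, $(\lambda,x,\mu^I)$ is the unique solution of the square linear system formed by \eqref{eq:KKT} and $a_j'x=b_j$. Each $r_i$ occurs in one equation and in at most one further column. By Cramer's rule, $\|T\|^2=F_1/F_2$, where $F_1,F_2$ are polynomials in the $k+1$ rows of $J$, of degree at most four in each row, and $F_2\neq0$ at a pivot. These polynomials depend on $Q,p,c,T$ and $k$, but not on the pair $(I,j)$. If one of them vanishes identically, there is nothing to prove for this $k$.

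For a polynomial $F$, let $[F]$ be the largest absolute value of a coefficient. Let $f\neq0$ have degree at most four in a single row $r$. Expand $f$ in orthonormal Hermite polynomials of $(r-\bar r)/\sigma$. There are at most $(n+2)^4$ terms, each with a coefficient at most $(\E f^2)^{1/2}$ in absolute value. As polynomials in $r$, the Hermite polynomials have coefficients at most $C\sigma^{-4}$. Hence $[f]\le(Cn/\sigma)^4(\E f^2)^{1/2}$, and the Carbery--Wright inequality gives
\[
\E|f|^{-1/8}\le C(\E f^2)^{-1/16}\le(Cn/\sigma)\,[f]^{-1/8}.
\]
Now view $F\in\{F_1,F_2\}$ as a polynomial in its last row. One of its coefficients is a polynomial $\tilde F$ in the other rows with $[\tilde F]=[F]$. Conditioning on the other rows gives $\E|F|^{-1/8}\le(Cn/\sigma)\,\E|\tilde F|^{-1/8}$. Induction yields the first of the bounds
\[
\E|F|^{-1/8}\le(Cn/\sigma)^{n}[F]^{-1/8},\qquad \E|F|\le(Cn)^{4n}[F],
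\]
and the second follows by summing over monomials. By Markov's inequality, $\log|F|$ is within $CnL$ of $\log[F]$ except with probability at most $1/(2K)$. The number $[F]$ does not depend on the means of the rows. Center $W_k$ at $\frac12\log([F_1]/[F_2])$ and sum over the at most $K$ pairs.
\end{proof}

\begin{theorem}[\textit{Length of the path}]\label{thm:path}
For every positive definite $Q$ and all $p,c\in\R^n$, the expected number of pivots of \eqref{eq:PQP} over $\lambda\in\R$ is $O(n^{9/2}L^3/\sigma)$.
\end{theorem}

\begin{proof}
A pivot with $g=0$ has $I=\emptyset$. There are at most two of these, since the empty basis is optimal on an interval. Apply Proposition~\ref{prop:windows} to $T=(x,1)$ and to $T=g$. For each value of $|I|$, the two resulting ranges of $R(x)$ and $\|g\|$ are covered by $O(n^2L^2)$ scales in which $R_0$ and $M_0$ are powers of two. So all but four pivots in expectation lie in a deterministic family of $O(n^3L^2)$ scales. Sum Proposition~\ref{prop:scale} over this family.
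\end{proof}

\section{Algorithms}
\label{sec:algorithms}

We now turn the bounds into complete algorithms, first for QP and then for CO. After that we consider warm starts and some special cases.

\subsection{Quadratic objective}

Algorithm~\ref{alg:QP} starts at the unconstrained minimizer with the relaxed right-hand side $b+\theta\alpha$ and drives $\theta$ to zero. The vector $\alpha>0$ plays the role of Lemke's covering vector \cite{Lemke}. Choosing it at random is the dual counterpart of the random objective in \cite{KS,BH}. We treat $\theta$ as a variable and follow the path of
\begin{equation}\label{eq:aux}
\min_{x,\theta}\Big\{\tfrac12x'Qx+p'x+\tfrac12\theta^2+\lambda\theta:\ Ax-\theta\alpha\le b\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{One-phase simplex method for QP.}\label{alg:QP}
\begin{algorithmic}[1]
\Require $A,b,Q,p$
\Ensure An optimal solution and basis, or the answer that $X=\emptyset$
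\State Draw $\alpha_1,\dots,\alpha_m$ independently from $N(2\sqrt\ell,1)$; repeat until all lie in $(0,4\sqrt\ell)$
\State $I\gets\emptyset$ \Comment{optimal for \eqref{eq:aux} as $\lambda\to-\infty$}
\State Increase $\lambda$ in \eqref{eq:aux}, pivoting as needed, until $\theta=0$
\State \Return $x$ and $I$, or ``$X=\emptyset$'' if $\theta$ stays positive on the last piece
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:QP}
Algorithm~\ref{alg:QP} solves QP with $O(n^{7/2}L^{9/4}/\sqrt\sigma)$ pivots in expectation.
\end{theorem}

\begin{proof}
The empty basis gives $x=-Q^{-1}p$ and $\theta=-\lambda$, which is strictly feasible for very negative $\lambda$. By the optimality conditions, the points of the path are the triples $(\theta,x,\mu)$ such that $(x,\mu)$ is primal-dual optimal for QP with right-hand side $b+\theta\alpha$. The parameter is recovered from
\[
\pi:=\theta+\lambda=\alpha'\mu .
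\]
So $x$ solves QP when $\theta=0$. As $\lambda\to\infty$, $\theta$ tends to its infimum over the feasible set of \eqref{eq:aux}. If $\theta$ stays positive on the last piece, then it is constant there and equal to this infimum, so $X=\emptyset$.

By Proposition~\ref{prop:path}, $-\dot\theta=\gamma_I=\|\dot x\|_Q^2+\dot\theta^2$. Hence $0\le\gamma_I\le1$ and $\dot\pi=1-\gamma_I$. Thus $\theta$ is nonincreasing, $\pi$ is nondecreasing, and \eqref{eq:identity} gives
\begin{equation}\label{eq:dualspeed}
|\dot s^I_j|\,|\dot\mu^J_j|=\gamma_I-\gamma_J\le\gamma_I(1-\gamma_J)=|\dot\theta_I|\,|\dot\pi_J| .
\end{equation}

A draw of $\alpha$ is accepted with probability at least $1-2me^{-2\ell}\ge1/2$. At the cost of a factor two, we may take $\alpha$ to be unconditioned and count pivots only when it is accepted. The description by triples shows that replacing $\alpha$ with $\sigma\alpha$ does not change the pivots with $\theta>0$. Halving all rows does not change them either. The resulting rows $\frac12(a_i,-\sigma\alpha_i,b_i)$ satisfy the assumptions of Section~\ref{sec:formulation} with $n+1$ variables and noise $\sigma/2$. We work with this problem from now on. For it, \eqref{eq:dualspeed} and the monotonicity of $\theta$ and $\pi=\theta+\lambda$ still hold. If $\alpha$ is accepted, each pivot with $I\neq\emptyset$ has
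\[
0<\pi\le2\sigma\sqrt\ell\,\|\mu\|_1 .
\]

Apply Proposition~\ref{prop:windows} to $T=\theta$ and to $T=\pi$. We obtain deterministic open sets $\Theta,\Pi\subseteq(0,\infty)$ with
\[
\int_\Theta\frac{d\theta}{\theta}\le Cn^2L,\qquad\int_\Pi\frac{d\pi}{\pi}\le Cn^2L,
\]
such that all counted pivots, apart from at most four in expectation, have $I\neq\emptyset$, $\theta\in\Theta$ and $\pi\in\Pi$. Take the clocks
\[
v=\one[\theta\in\Theta]\,\frac{|\dot\theta|}{\theta},\qquad
w=2\sigma\sqrt\ell\;\one[\pi\in\Pi]\,\frac{|\dot\pi|}{\pi}.
\]
By monotonicity, $\M(v)\le Cn^2L$ and $\M(w)\le C\sigma\sqrt\ell\,n^2L$. Since $\theta\le R(x,\theta)$, inequality \eqref{eq:dualspeed} implies \eqref{eq:slow} for these pivots. Corollary~\ref{cor:slow} bounds their expected number by $3+Cn^{7/2}\ell^{5/4}L/\sqrt\sigma$.
\end{proof}

\subsection{Conic quadratic objective}

The perspective reformulation of Atamt\"urk and G\'omez \cite{AG} expresses the optimal value of CO as $\inf_{t>0}f(t)$, where
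\begin{equation}\label{eq:persp}
f(t)=\min_{x\in X}\ c'x+\frac{\Omega}{2t}x'Qx+\frac{\Omega}{2}t .
\end{equation}
This holds because $\|x\|_Q=\inf_{t>0}(x'Qx/t+t)/2$. The function $f$ is convex, since $x'Qx/t$ is jointly convex. The minimizer in \eqref{eq:persp} is the point $x(\lambda)$ of \eqref{eq:PQP} with $p=0$ and $\lambda=t/\Omega$. The vector $Qx_I(0)$ then lies in the row space of $A_I$, and so is orthogonal to $\dot x_I$. Hence
\begin{equation}\label{eq:risk}
\|x_I(\lambda)\|_Q^2=\beta_I+\gamma_I\lambda^2,\qquad\text{where }\beta_I=\|x_I(0)\|_Q^2 .
\end{equation}
Algorithm~\ref{alg:CO} uses this formula to stop at an exact optimum.

\begin{algorithm}[h]
\caption{Simplex method for CO.}\label{alg:CO}
\begin{algorithmic}[1]
\Require $A,b,Q,c,\Omega$
\Ensure An optimal solution, or the answer that none exists
\State Run Algorithm~\ref{alg:QP} with $p=0$ to get the basis $I$ at $\lambda=0$; stop if $X=\emptyset$
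\Loop
\State $\Lambda\gets$ the closure of the interval on which $I$ is optimal for \eqref{eq:PQP}
\State $S\gets\{\lambda\in\Lambda:\ \lambda>0,\ (\Omega^2-\gamma_I)\lambda^2\ge\beta_I\}$
\If{$S\ne\emptyset$} \Return $x_I(\inf S)$ \EndIf
\If{$\sup\Lambda=\infty$} \Return ``no optimal solution'' \EndIf
\State Pivot at $\sup\Lambda$ and update $I$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:CO}
Algorithm~\ref{alg:CO} solves CO exactly with $O(n^{9/2}L^3/\sigma)$ pivots in expectation.
\end{theorem}

\begin{proof}
The bound follows from Theorems~\ref{thm:path} and~\ref{thm:QP}. The derivative $f'(t)=\frac\Omega2\big(1-\|x(\lambda)\|_Q^2/t^2\big)$ is continuous, and by \eqref{eq:risk} it has the sign of $(\Omega^2-\gamma_I)\lambda^2-\beta_I$.

If the algorithm stops at $\lambda>0$, then $f'(t)=0$ and $t=\|x(\lambda)\|_Q$. So $t$ minimizes $f$, and $x(\lambda)$ has objective value $f(t)$. If it stops at $\lambda=0$, then $x(0)=0$ and $f$ is nondecreasing with limit $0$ at $t=0$, so $x=0$ is optimal. In the remaining case $f$ is strictly decreasing. An optimal solution $x^*$ would make $f$ reach its infimum at $t=\|x^*\|_Q$, or as $t\downarrow0$ if $x^*=0$. Both are impossible.
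\end{proof}

\subsection{Warm starts}

The coordinate descent method of \cite{AG} solves \eqref{eq:persp} for $t=t_k$ and then sets $t_{k+1}=\|x(t_k/\Omega)\|_Q$.

\begin{corollary}[Total cost of coordinate descent]\label{cor:CD}
Fix $t_0>0$. Solve the first QP by Algorithm~\ref{alg:QP}, and each later one by the parametric simplex method from the previous basis. Then the expected number of pivots over all iterations is $O(n^{9/2}L^3/\sigma)$, for every stopping tolerance.
\end{corollary}

\begin{proof}
By \eqref{eq:risk}, $t_{k+1}$ is a nondecreasing function of $t_k$. The iterates are therefore monotone, as also observed in \cite{AG}, and no pivot of the path is made twice.
\end{proof}

In discrete optimization the matrix $A$ is usually sparse or combinatorial, and one would like to keep it intact. The same counting applies when only costs and right-hand sides are noisy, and it then relates the work to the progress made.

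We consider the two warm starts used in \cite{AG}. The first changes $t$. The second keeps $t$ fixed and adds a branching constraint $x_i\le\kappa$, which the current solution violates by less than one. To impose it, add $\lambda(x_i-\kappa)$ to the objective of \eqref{eq:persp} and increase $\lambda$ from zero. This is a dual method: the optimal value is always a valid lower bound for the new node. It stops when the violation has dropped to a tolerance $\delta\le1/2$, or when the bound has risen by a given amount $G>0$, such as a gap at which the node is pruned.

\begin{theorem}[\textit{Cost of a warm start}]\label{thm:warm}
Let $A$ be any fixed matrix with $0<\|a_i\|\le1$ for all $i$. Let the entries of $b$ and $c$ be independent and normal, with arbitrary means and any standard deviation $\sigma>0$.
\begin{enumerate}
\item[(a)] Fix $0<t_1<t_2$, and let $D$ be the expectation of $c'x(t_1/\Omega)-c'x(t_2/\Omega)$, taken to be zero if $X=\emptyset$. The expected number of pivots between $t_1$ and $t_2$ is at most
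\[3+Cn^{5/4}\ell\,\sigma^{-1}\sqrt{D\log(t_2/t_1)} .\]
\item[(b)] Fix $t,i,\kappa,\delta$ and $G$. The expected number of pivots spent on the branching constraint, taken to be zero unless its violation is in $(\delta,1)$, is at most
\[3+Cn^{5/4}\ell\,\sigma^{-1}\sqrt{G}\,\log(1/\delta).\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (a) we follow \eqref{eq:PQP} with matrix $Q$ and linear term $\lambda c$; put $\eta=\lambda$. In (b) the matrix is $\Omega Q/t$ and the linear term is $c+\lambda e_i$, where $e_i$ is a unit vector; put $\eta=1$. In both cases only $\lambda>0$ matters. Proposition~\ref{prop:path} holds because $b$ has a density. Let $\mathcal E$ now be the event that $|b_j-\E b_j|$ and $|a_j'(c-\E c)|/\|a_j\|$ are at most $C\sigma\sqrt{n\ell}$ for all $j$.

In the proof of Proposition~\ref{prop:slack}, condition on $c$ as well. The slacks have standard deviation $\sigma$, so the proposition holds with $R(x)$ replaced by $1$.

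In the proof of Proposition~\ref{prop:mult}, write $c=c^\perp+\omega a_j$ with $c^\perp$ orthogonal to $a_j$, and condition on $b$ and $c^\perp$. Changing $\omega$ adds a constant to the objective on $\{x:A_Jx=b_J\}$. So $x_J$, $\mu_I$ and $\mu_j+\eta\omega$ do not depend on $\omega$. Thus $\mu_j$ is normal with standard deviation $\nu=\eta\sigma/\|a_j\|\ge\eta\sigma$, also when $I=\emptyset$. The rest of that proof bounds the expected number of pivots with $|\dot\mu_j^J|\le w_J\eta$ by $1+Cn^{3/2}\ell^{1/2}\sigma^{-1}\M(w)$.

Combine the two bounds as in Corollary~\ref{cor:slow}, and use $|\dot s_j^I||\dot\mu_j^J|\le\gamma_I$. The expected number of pivots with $\gamma_I\le v_Iw_J\eta$ is then at most
\[
3+Cn^{5/4}\ell\,\sigma^{-1}\sqrt{\M(v)\M(w)} .
\]
Note that $\gamma$ is a fixed quadratic function of $\dot x$, so it may be used in a clock.

For (a), take $v=\gamma$ and $w=1/\lambda$ on $t_1<\Omega\lambda<t_2$, and zero elsewhere. Since $\gamma=-c'\dot x$, we have $\M(v)=D$ and $\M(w)\le\log(t_2/t_1)$.

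For (b), let $y=x_i-\kappa$. Then $\dot y=-\gamma\le0$, and the lower bound has derivative $y$. It has therefore risen by at least $\lambda y$ at parameter $\lambda$. So every pivot made lies in the open set where $\lambda>0$, $\delta<y<1$ and $\lambda y<G$. Take $v=\gamma/y$ and $w=y$ on this set, and zero elsewhere. Then $\M(v)\le\log(1/\delta)$, and
\[
\M(w)\le\int_0^{G/\delta}\min\{1,G/\lambda\}\,d\lambda=G\big(1+\log(1/\delta)\big).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:warm} concerns a node, a value of $t$ and a branching constraint that are fixed before the noise is drawn. It does not cover a search tree built adaptively from one perturbed instance. Also, all our bounds are for the parametric pivot rule, whereas the experiments in \cite{AG} use the simplex solvers of CPLEX.
\end{remark}

\subsection{Special cases}
\label{sec:special}

\subsubsection*{Singular matrices}
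If $Q$ is only positive semidefinite, run the algorithms on $Q+\epsilon\Id$ with $\epsilon>0$ symbolic, as in lexicographic pivoting. Every decision is the sign of one of finitely many rational functions of $\epsilon$ of degree $O(n)$. So a pivot still takes polynomially many operations, and for given data the sequence of bases is the same for all small $\epsilon$. The bounds of Theorems~\ref{thm:path}--\ref{thm:CO} do not depend on the matrix. By Fatou's lemma along $\epsilon=1/k$, they hold for this limiting sequence. As $\epsilon\downarrow0$, the optimal values decrease to the optimal value for $Q$. If $X$ is nonempty and bounded, the computed solutions are bounded semialgebraic functions of $\epsilon$, so they converge, and their limit is optimal.

\subsubsection*{Linear programs}
Let $Q=0$, and let $p,c$ span a plane. Almost surely, each vertex of the projection of $X$ onto this plane is the image of a single vertex of $X$. This vertex minimizes $(p+\lambda c)'x$ or $(-p+\lambda c)'x$ with positive multipliers for some $\lambda$, and its basis stays optimal for small $\epsilon$. Applying Theorem~\ref{thm:path} to the two paths shows that the projection has $O(n^{9/2}L^3/\sigma)$ vertices in expectation.

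\subsubsection*{Equations}
Unperturbed equations, such as those that fix variables, may be added to $X$. Write their solution set as $x=x^0+R(x^0)Zy$, where $Z'Z=\Id$ and $Z'x^0=0$. The rows for $y$ are $\big(Z'a_i,\,(b_i-a_i'x^0)/R(x^0)\big)$. They are the coordinates of an orthogonal projection of $r_i$, and so satisfy the same assumptions.

\section{Conclusions}

The theorem of Spielman and Teng extends to convex quadratic and conic quadratic objectives. Noise in the inequalities alone makes the parametric path short in expectation, whatever the quadratic form. This gives exact simplex methods of polynomial smoothed complexity for QP and CO, and a bound on the total work of the warm-started scheme of \cite{AG} that is independent of its tolerance.

We have not optimized the powers of $n$. The lower bound for LP in \cite{HLZ} places the best exponent of $1/\sigma$ in Theorem~\ref{thm:path} between $1/2$ and $1$, and we do not determine it. It also remains open whether Theorem~\ref{thm:warm} holds on average over the nodes of an adaptive branch-and-bound tree.

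\begin{thebibliography}{20}
\small

\bibitem{AA} D.~Arnstr\"om and D.~Axehill. A unifying complexity certification framework for active-set methods for convex quadratic programming. arXiv:2003.07605, 2020.

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez. Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra. arXiv:1706.05795, 2017.

\bibitem{BBHK} E.~Bach, A.~E. Black, S.~Huiberts, and S.~Kafer. Beyond smoothed analysis: Analyzing the simplex method by the book. Preprint, 2025.

\bibitem{BH} E.~Bach and S.~Huiberts. Optimal smoothed analysis of the simplex method. In \emph{Proceedings of FOCS}, 2025.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 8:233--248, 2001.

\bibitem{DH} D.~Dadush and S.~Huiberts. A friendly smoothed analysis of the simplex method. In \emph{Proceedings of STOC}, 2018. arXiv:1711.05667.

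\bibitem{DHR} J.~De~Loera, J.~Haddock, and L.~Rademacher. The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential.In \emph{Proceedings of STOC}, 2018. arXiv:1710.02608.

\bibitem{DM} Y.~Disser and N.~Mosis. Wolfe's minimum-norm-point method generalizes the simplex method. arXiv:2611.12680, 2026.

\bibitem{FBD} H.~J. Ferreau, H.~G. Bock, and M.~Diehl. An online active set strategy to overcome the limitations of explicit MPC. \emph{International Journal of Robust and Nonlinear Control}, 18:816--830, 2008.

\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound on the complexity of regularization paths. \emph{Journal of Computational Geometry}, 3:168--195, 2012.

\bibitem{HLZ} S.~Huiberts, Y.~T. Lee, and X.~Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. In \emph{Proceedings of STOC}, 2023. arXiv:2211.11860.

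\bibitem{KS} J.~A. Kelner and D.~A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In \emph{Proceedings of STOC}, 2006.

\bibitem{Lemke} C.~E. Lemke. Bimatrix equilibrium points and mathematical programming. \emph{Management Science}, 11:681--689, 1965.

\bibitem{LS} Y.~Li and Y.~Singer. The well-tempered Lasso. In \emph{Proceedings of ICML}, 2018.

\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{Proceedings of ICML}, 2012.

\bibitem{Markowitz} H.~Markowitz. The optimization of a quadratic function subject to linear constraints. \emph{Naval Research Logistics Quarterly}, 3:111--133, 1956.

\bibitem{Murty} K.~G. Murty. Computational complexity of complementary pivot methods. \emph{Mathematical Programming Study}, 7:61--73, 1978.

\bibitem{ST} D.~A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM}, 51:385--463, 2004.

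\bibitem{Vershynin} R.~Vershynin. Beyond Hirsch conjecture: Walks on random polytopes and smoothed complexity of the simplex method. \emph{SIAM Journal on Computing}, 39:646--678, 2009.

\bibitem{Wolfe} P.~Wolfe. The simplex method for quadratic programming. \emph{Econometrica}, 27:382--398, 1959.

\end{thebibliography}

\end{document}
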